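# How Many Parameters Admit a Uniform Fisher Determinant Bound? Limits for Parameterized Quantum Models Under Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent generalization bound for noisy quantum models assumes that the determinant of the quantum Fisher information matrix stays above a positive constant on the whole parameter space. We ask which circuits of Pauli rotations and Clifford gates satisfy this assumption, and how large they can be. On $n$ qubits, dimension counting permits about $4^n$ parameters. We prove that the true maximum is $\Theta(n2^n)$, allowing every input state and arbitrary noise before and after the trainable gates. For stabilizer inputs with angle encoding and global depolarizing noise, we prove a zero–one law: the Fisher matrix is either singular somewhere or a constant multiple of the identity. The maximum in that setting is exactly $2^n-1$. Random circuits lose the property at a sharp threshold of $2n/\log_2(3/2)$ parameters.

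## 1 Introduction

The quantum Fisher information matrix (QFIM) measures how distinguishable nearby settings of a quantum model are. Fisher matrices underlie capacity measures [2], and natural gradient descent inverts the QFIM at every step [3]. Khanal and Rivas [1] state a generalization bound under the hypothesis

$$\sqrt{\det\mathcal F(\theta)}\ge m>0\qquad\text{for all }\theta\in\Theta, \tag{1}$$

and apply it with $\Theta=[-2\pi,2\pi]^d$ to Pauli rotations and CNOT gates. Condition (1) requires all $d$ parameters to be locally identifiable at every setting of the angles.

Most work on the QFIM concerns its maximal rank or its rank at a chosen point. This includes dimensional expressivity analysis [4], circuit capacity [5] and overparametrization [6], where noise is known to be able to raise the rank [7]. Haug and Kim [8] design circuits whose QFIM is the identity at one reference point. Leyton-Ortega and Hamilton [9] use the fact that real-amplitude circuits have constant QFIM diagonal. Closest to our question, Wiedmann et al. [10] point out, drawing on Lie theory, that a product of $4^n-1$ exponentials in $SU(2^n)$ always has singular points. This gives $d\le4^n-2$ under (1), and we know of no better earlier bound for arbitrary inputs.

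We determine the correct order for Clifford+Pauli circuits, which is $n2^n$. We also show that (1) forces a constant metric for stabilizer inputs, and we locate the point at which it fails for random circuits. Our starting point is the Pauli-path expansion, in the form studied by Nemkov, Kiktenko and Fedorov [11]. It turns (1) into an extremal problem about sequences in a binary symplectic space. Solving that problem up to a constant factor is the main technical step.

Sections 2 and 3 fix the model and its Fisher information. Section 4 states the main theorems and their corollaries, and Section 5 treats specific circuit families. Sections 6 and 7 discuss the scope of the results. The appendices contain the remaining proofs.

## 2 Preliminary Definitions

### 2.1 Parameterized Quantum Circuit

Let $D=2^n$ and $R_P(\theta)=e^{-i\theta P/2}$. A *Clifford+Pauli circuit* consists of fixed Clifford gates and $d$ rotations about non-identity Pauli strings, each with its own parameter. Moving the Clifford gates to the end leaves, up to one final fixed gate,

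$$U(\theta)=R_{P_d}(\theta_d)\cdots R_{P_1}(\theta_1),$$

where each $P_j$ is a signed Pauli string. Write $U_{<j}$ for the product of the first $j-1$ rotations. Then

$$\partial_jU=-\tfrac i2UH_j,\qquad H_j(\theta)=U_{<j}^\dagger P_jU_{<j}.$$

### 2.2 Data Encoding and Noise

The output of the model is

$$\rho_\theta=\mathcal N\big(U(\theta)\rho\,U(\theta)^\dagger\big).$$

The input $\rho$ is arbitrary. It may depend on the data, be noisy, or be entangled with reference qubits on which $U$ does not act. The channel $\mathcal N$ is arbitrary but independent of $\theta$. Global depolarizing noise between the gates is included, because it commutes with them and can be absorbed into $\mathcal N$.

### 2.3 Loops

Label Pauli strings, up to phase, by $v=(v^X,v^Z)\in\mathbb V=\mathbb F_2^{2n}$. Put $q(v)=v^X\cdot v^Z$ and

$$\langle u,v\rangle=q(u+v)+q(u)+q(v).$$

Two strings anticommute exactly when $\langle u,v\rangle=1$. Let $v_1,\dots,v_d$ be the labels of $P_1,\dots,P_d$.

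A **loop** is a subsequence $u_1,\dots,u_k$ of $v_1,\dots,v_d$, with $k\ge2$, such that

$$u_1+\dots+u_{k-1}=u_k,\qquad \langle u_1+\dots+u_{t-1},u_t\rangle=1\quad(1<t<k).$$

In other words, a time-ordered nested commutator of generators is a nonzero multiple of a later generator. Two equal labels form a loop with $k=2$.

## 3 Fisher Information and Effective Dimension

Let $\rho_\theta=\sum_a\lambda_a|a\rangle\langle a|$. For $t\in\mathbb R^d$, the QFIM is given by [15]

$$t^{\mathsf T}\mathcal Ft=2\sum_{\lambda_a+\lambda_b>0}\frac{|\langle a|\partial_t\rho_\theta|b\rangle|^2}{\lambda_a+\lambda_b},
\qquad
\partial_t\rho_\theta=-\tfrac i2\,\mathcal N\Big(U\Big[\sum_jt_jH_j,\rho\Big]U^\dagger\Big). \tag{2}$$

For a pure input and the global depolarizing channel $\rho\mapsto\eta\rho+(1-\eta)I/D$, this becomes

$$\mathcal F_{jk}=\kappa\big(\operatorname{Re}\langle H_jH_k\rangle-\langle H_j\rangle\langle H_k\rangle\big),
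\qquad \kappa=\frac{\eta^2}{\eta+2(1-\eta)/D}. \tag{3}$$

The expectations are taken in the input state. Without noise, (3) holds with $\kappa=1$, also in the presence of reference qubits.

We call the best constant in (1),

$$m=\inf_{\theta\in[-2\pi,2\pi]^d}\sqrt{\det\mathcal F(\theta)},$$

the **Fisher floor**. For $N$ samples, the complexity term in [1] is

$$\frac{12\sqrt{\pi d}\,e^{C'/d}}{\sqrt N},\qquad C'=\log V_\Theta-\log V_d-\log m+d\log L. \tag{4}$$

Here $V_\Theta=(4\pi)^d$, $V_d$ is the volume of the unit ball, and $L$ bounds the model gradient. The effective dimension $d_{\rm eff}(\alpha)$ of [1] is the largest $r$ such that $\mathcal F(\theta)$ has $r$ eigenvalues of size at least $\alpha$ at every $\theta$. Our proofs use no result from [1].

## 4 Limits on the Fisher Floor

The main theorem is proved in Appendices A and B.

**Theorem 4.1 [Parameter Limit for a Positive Fisher Floor].** *Consider Clifford+Pauli circuits on $n$ qubits.*

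1. *If a circuit has a loop, every axis-parallel closed cube of side $\pi$ contains a point at which $\mathcal F$ is singular. The point and a null vector can be chosen independently of $\rho$ and $\mathcal N$.*
2. *If a circuit has no loop, then $\mathcal F(\theta)=I_d$ for all $\theta$, for a maximally entangled input without noise.*
3. *The largest number $d_{\max}(n)$ of parameters for which some circuit, input and channel have $m>0$ satisfies*

$$(n+2)2^{n-1}-1\ \le\ d_{\max}(n)\ <\ 6144\,n2^n .$$

Because the null vector does not depend on the input, averaging the QFIM over data cannot remove it. Part 1 also rules out the local version of (1) on any hypercube of half-width at least $\pi/2$.

The lower bound comes from the **butterfly circuit**. Its layer $0$ rotates about each non-identity string in $\{I,Z\}^{\otimes n}$. For $a=1,\dots,n$, layer $a$ rotates about each of the $2^{n-1}$ strings with $X$ on qubit $a$ and $I$ or $Z$ elsewhere. These layers are uniformly controlled rotations [12], arranged in the familiar fast-Fourier pattern [13].

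For stabilizer inputs the answer is exact. Call a setting of the angles a *Clifford point* if every angle lies in $\frac\pi2\mathbb Z$.

**Theorem 4.2 [Zero–One Law].** *Assume the following.*

- ***Input:*** *a pure $n$-qubit stabilizer state.*
- ***Circuit:*** *Clifford gates, $d$ trainable Pauli rotations and any number of data rotations $R_Q(x_a)$ about Pauli strings, in any order. Each angle is used once.*
- ***Noise:*** *global depolarization with $0<\eta\le1$.*

*Then either the $d\times d$ matrix $\mathcal F(\theta;x)$ is singular at a Clifford point $(\theta,x)$, or*

$$\mathcal F(\theta;x)=\kappa I_d\qquad\text{for all }\theta\text{ and }x.$$

*The second case requires $d\le2^n-1$, and it occurs for a circuit with $d=2^n-1$.*

| Input | Dimension count | Largest $d$ with $m>0$ |
|---|---|---|
| Pure stabilizer state, global depolarization | $2^{n+1}-2$ | $2^n-1$ |
| Any $n$-qubit mixed state | $4^n-2^n$ | $\Theta(n2^n)$ |
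| Any state, with reference qubits | $4^n-1$ | $\Theta(n2^n)$ |

*Table 1. Parameter limits for Clifford+Pauli circuits. The middle row uses Corollary 4.4.*

**Corollary 4.3 [Complexity Term and Effective Dimension].** *In the setting of Theorem 4.2, suppose (1) holds for every $x$. Then $m=\kappa^{d/2}$, and in (4)*

$$e^{C'/d}=4\pi L\,V_d^{-1/d}\kappa^{-1/2}.$$

*Moreover, $d_{\rm eff}(\alpha)=d$ for $\alpha\le\kappa$, and $d_{\rm eff}(\alpha)=0$ for $\alpha>\kappa$.*

*Proof.* The first case of Theorem 4.2 is excluded by periodicity. Substitute $\mathcal F=\kappa I_d$. ∎

Thus, whenever the global hypothesis holds for these models, the Fisher term depends only on the noise level, $n$ and $d$. It cannot distinguish two architectures of the same size.

**Corollary 4.4 [Input Noise Raises the Limit].** *A pure input without reference qubits allows $m>0$ only if $d\le2^{n+1}-2$. Suppose instead that the qubits of $|0^n\rangle$ are first depolarized at rates $p_1,\dots,p_n\in(0,1)$. For almost all such rates, layers $1,\dots,n$ of the butterfly circuit have $m>0$ with $d=n2^{n-1}$.*

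*Proof.* Pure states form a manifold of dimension $2^{n+1}-2$, which gives the first claim.

For almost all rates, the depolarized input $\rho$ is diagonal with distinct positive eigenvalues. By (2), with $\mathcal N$ the identity, $\mathcal Ft=0$ then forces $\sum_jt_jH_j$ to be diagonal. Apply Lemmas A.1 and A.2 to the full butterfly, with the angles of layer $0$ set to zero. They show that the remaining $H_j$ are orthogonal to each other and to every diagonal Pauli string. Hence $t=0$. Since $\rho$ has full rank, $\mathcal F$ is continuous, and compactness gives $m>0$. ∎

## 5 Analysis of Specific Circuits

### 5.1 Euler-Angle Circuits

Any three consecutive Pauli rotations on one qubit contain a loop: either two labels agree, or the labels are $X,Y,Z$ in some order. This is the classical gimbal lock. The two-qubit circuit studied numerically in [1] uses Euler-angle gates, with noise before and after the trainable block. Its Fisher floor on $[-2\pi,2\pi]^d$ is therefore zero for every dataset and noise rate. This does not rule out a positive floor on a small neighborhood of the trained parameters.

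### 5.2 Random Circuits

If single-qubit rotations are separated by independent uniformly random Clifford gates, their labels are independent and uniform on $\mathbb V\setminus\{0\}$.

**Theorem 5.1 [Threshold for Random Circuits].** *Let the labels have this distribution, and put $d_*=2n/\log_2(3/2)\approx3.42\,n$. As $n\to\infty$, the probability that some input and channel give $m>0$ tends to $1$ if $d-d_*\to-\infty$. It tends to $0$ if $d-d_*\to+\infty$.*

The mean growth rate $3/2$ of random Pauli paths was computed in [11]. Appendix C adds the concentration estimate needed for a threshold.

### 5.3 Generic Fixed Gates

The Clifford assumption cannot be dropped from Theorem 4.1.

**Proposition 5.2 [Generic Fixed Gates].** *Let $d\le4^{n-1}$, and precede each Pauli rotation by an independent Haar-random fixed $n$-qubit gate. Almost surely, $m>0$ for a maximally entangled input without noise.*

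The proof is in Appendix C.

## 6 Discussion

The gap between $n2^n$ and $4^n$ comes from the discrete structure of the Clifford group. At a Clifford point every $H_j$ is a signed Pauli string, and a long circuit cannot keep these strings distinct at all such points. The same discreteness produces the zero–one law, since the values at Clifford points determine the relevant expectations everywhere.

The results have three limitations. First, the constant $6144$ is not optimized, and the upper bound improves on dimension counting only for $n\ge17$. We do not know whether the butterfly is exactly optimal. Second, we do not treat shared parameters or local noise between trainable gates. Such noise can separate directions that would otherwise coincide [7]. Third, $m=0$ does not imply poor generalization. It means that a bound built on the global minimum of $\det\mathcal F$ gives no information about the model.

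## 7 Conclusions

A Clifford+Pauli circuit admits a positive Fisher floor for some input exactly when it has no loop. The largest such circuits have $\Theta(n2^n)$ parameters, while random circuits acquire a loop after about $3.42\,n$ rotations. For stabilizer inputs under global depolarization, a positive floor forces a constant metric and at most $2^n-1$ parameters. Fisher-based guarantees for larger circuits of this kind must therefore be local or must tolerate singular points.

## Appendix A

### A.1 Loops and Parameter Space Geometry

**Lemma A.1 [Loop Criterion].** *If a circuit has no loop, then $D^{-1}\operatorname{Tr}(H_jH_k)=\delta_{jk}$ for all $\theta$. If it has a loop from position $j$ to position $k$, every axis-parallel closed cube of side $\pi$ contains a point with $H_j=\pm H_k$.*

*Proof.* For Pauli strings $P$ and $Q$,

$$R_P(\theta)QR_P(\theta)^\dagger=
\begin{cases}Q,&PQ=QP,\\ \cos\theta\,Q-i\sin\theta\,PQ,&PQ=-QP.\end{cases} \tag{5}$$

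For $j<k$, let $W=R_{P_{k-1}}(\theta_{k-1})\cdots R_{P_j}(\theta_j)$. Then

$$\operatorname{Tr}(H_jH_k)=\operatorname{Tr}(WP_jW^\dagger P_k).$$

By (5), each string in $WP_jW^\dagger$ arises from $P_j$ by multiplying, in order, by some of $P_{j+1},\dots,P_{k-1}$. Each factor anticommutes with the current product. If there is no loop, none of these strings has label $v_k$, so the trace vanishes. Also $H_j^2=I$.

Given a loop, choose the angles at its interior positions in $\frac\pi2+\pi\mathbb Z$ and all other angles in $\pi\mathbb Z$. Every cube of side $\pi$ contains such a point. There (5) gives $WP_jW^\dagger=\pm P_k$, so $H_j=\pm H_k$. ∎

**Lemma A.2 [Butterfly Circuit].** *The butterfly circuit has $(n+2)2^{n-1}-1$ parameters and no loop.*

*Proof.* It has $2^n-1+n2^{n-1}$ labels, all distinct. A loop $u_1,\dots,u_k$ would therefore have $k\ge3$. Since $u_1+\dots+u_{k-2}=u_{k-1}+u_k$, the last anticommutation condition reads $\langle u_k,u_{k-1}\rangle=1$.

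Strings within a layer commute. Hence $u_k$ lies in some layer $a\ge1$, and every other member of the loop lies in an earlier layer. Then $u_k$ is the only member whose $X$-part is nonzero on qubit $a$. This contradicts $u_1+\dots+u_k=0$. ∎

### A.2 Proof of the Zero–One Law

Conjugating by a Clifford gate, assume that the input is $|0^n\rangle$. Include the data rotations in the products $U_{<j}$, and let $j,k$ range over trainable positions only. Suppose $\mathcal F$ is nonsingular at every Clifford point.

At a Clifford point each $H_j$ is a signed Pauli string. Thus $H_j|0^n\rangle=\omega_j|s_j\rangle$, with $s_j\in\mathbb F_2^n$ and $\omega_j\in\{\pm1,\pm i\}$. We have $s_j\ne0$, since otherwise (3) gives $\mathcal F_{jj}=0$.

Suppose $s_j=s_k$ for some $j<k$. There are two cases.

- If $H_j$ and $H_k$ commute, then $\langle H_jH_k\rangle=\bar\omega_j\omega_k$ is real. Hence $H_j|0^n\rangle=\pm H_k|0^n\rangle$, and $\mathcal F$ is singular.
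- If they anticommute, increase $\theta_j$ by $\pi/2$. This replaces $U_{<k}$ by $U_{<k}e^{-i\pi H_j/4}$, and hence replaces $H_k$ by $iH_jH_k$. That string is diagonal, so $\mathcal F_{kk}=0$ at the new Clifford point.

Both cases are excluded. The $s_j$ are therefore distinct and nonzero, which gives $d\le2^n-1$. It also gives, at every Clifford point,

$$\langle H_j\rangle=0,\qquad\langle H_jH_k\rangle=0\quad(j<k). \tag{6}$$

With $W=U_{<k}U_{<j}^\dagger$, we have $H_jH_k=U_{<j}^\dagger(P_jW^\dagger P_kW)U_{<j}$. Each angle $\phi$ enters this expression, and the expression for $H_j$, through at most one conjugation by a Pauli rotation. Both expectations in (6) therefore have the form $a+b\cos\phi+c\sin\phi$ in each angle separately. Such a function vanishes identically if it vanishes on $\frac\pi2\mathbb Z$. Freeing the angles one at a time extends (6) to all $(\theta,x)$. Equation (3) now gives $\mathcal F=\kappa I_d$.

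Finally, take the $2^n-1$ non-identity strings in $\{I,X\}^{\otimes n}$ as generators, with no data rotations. Then $H_j=P_j$ and (6) holds, so the bound is attained. ∎

## Appendix B

Throughout this appendix, put

$$\beta=2^{-12},\qquad \ell=\frac D{4\beta}=1024D,\qquad K=6n.$$

Suppose, for a contradiction, that a loop-free sequence of nonzero labels has length at least $K\ell$. Its labels are distinct. Divide the first $K\ell$ of them into consecutive blocks $B_1,\dots,B_K$ of size $\ell$.

We will count zero-sum subsequences with at most one label per block. The absence of loops forces a weighted count of these to grow slowly with $K$, whereas Fourier positivity forces it to grow quickly. Lemma B.1 uses the Hilbert–Schmidt uncertainty estimate of Donoho and Stark [14]. The expansion and bootstrap that follow are in the spirit of the lace expansion [16].

### B.1 Two Fourier Bases

For $\xi\in\mathbb V$, let $\chi_\xi(v)=(-1)^{\langle\xi,v\rangle}$. Define two disjoint families of sign functions,

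$$\mathcal S_0=\{\chi_\xi:\xi\in\mathbb V\},\qquad
\mathcal S_1=\{-(-1)^q\chi_\xi:\xi\in\mathbb V\},$$

and let $\mathcal S=\mathcal S_0\cup\mathcal S_1$. For each $c\in\{0,1\}$, the vectors $e_\sigma=\sigma/D$ with $\sigma\in\mathcal S_c$ form an orthonormal basis of $\mathbb R^{\mathbb V}$. Summing over $v^Z$ first shows that $\sum_v(-1)^{q(v)}\chi_\xi(v)=\pm D$. Hence

$$|e_\tau^{\mathsf T}e_\sigma|=1/D\qquad(\sigma\in\mathcal S_0,\ \tau\in\mathcal S_1). \tag{7}$$

On the standard basis $\{\delta_v\}$, define symmetric orthogonal matrices by

$$T_u^0\delta_v=\delta_{v+u},\qquad T_u^1\delta_v=-\chi_u(v)\delta_{v+u}.$$

Their sum performs one step of a loop:

$$(T_u^0+T_u^1)\delta_v=2\cdot\mathbf 1[\langle v,u\rangle=1]\,\delta_{v+u}. \tag{8}$$

For $\sigma\in\mathcal S_0$ we have $\sigma(v+u)=\sigma(v)\sigma(u)$. For $\sigma\in\mathcal S_1$ we have $\sigma(v+u)=-\chi_u(v)\sigma(v)\sigma(u)$. Consequently, for $\sigma\in\mathcal S_c$,

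$$T_u^ce_\sigma=\sigma(u)e_\sigma,\qquad T_u^{1-c}e_\sigma=-\sigma(u)e_{\chi_u\sigma}. \tag{9}$$

For each block, put

$$b_i(\sigma)=\frac1{2\ell}\sum_{u\in B_i}\sigma(u),\qquad
Y_i^c=\frac1{2\ell}\sum_{u\in B_i}T_u^c=\sum_{\sigma\in\mathcal S_c}b_i(\sigma)e_\sigma e_\sigma^{\mathsf T}.$$

The labels in a block are distinct and nonzero, so orthogonality of characters gives

$$|b_i|\le\tfrac12,\qquad\sum_{\sigma\in\mathcal S_c}b_i(\sigma)=0,\qquad
\sum_{\sigma\in\mathcal S_c}b_i(\sigma)^2=\frac{D^2}{4\ell}=\beta D. \tag{10}$$

**Lemma B.1 [Alternating Products].** *Let $s\ge0$, and let $c_0,c_1,\dots,c_{s+1}$ alternate between $0$ and $1$. For $\sigma\in\mathcal S_{c_0}$, $\tau\in\mathcal S_{c_{s+1}}$ and any blocks $i_1,\dots,i_s$,*

$$\big|e_\tau^{\mathsf T}Y_{i_s}^{c_s}\cdots Y_{i_1}^{c_1}e_\sigma\big|\le16^{-s}/D.$$

*Proof.* The case $s=0$ is (7). By (9), the vector $Y_{i_1}^{c_1}e_\sigma$ has exactly $\ell$ nonzero coordinates in the basis indexed by $\mathcal S_{c_0}$. Each has magnitude $1/(2\ell)=2\beta/D$. This proves the case $s=1$ and shows that $\|Y_{i_1}^{c_1}e_\sigma\|^2=\beta/D$. Likewise, $\|Y_{i_s}^{c_s}e_\tau\|^2=\beta/D$.

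By (7) and (10), for any two blocks,

$$\|Y_i^cY_j^{1-c}\|^2\le\|Y_i^cY_j^{1-c}\|_{\rm HS}^2=(\beta D)^2/D^2=\beta^2.$$

For $s\ge2$, group the $s-2$ middle factors into adjacent pairs. A leftover factor has norm at most one. The resulting bound is $\beta^{\lfloor s/2\rfloor}/D\le\beta^{s/3}/D=16^{-s}/D$. ∎

### B.2 Counting Zero-Sum Subsequences

For $1\le i<j\le K$, define the positive function $\Pi_{ij}=\prod_{i<l<j}(1+b_l)$ on $\mathcal S$. Set

$$r_{ij}=\frac1D\sum_{\mathcal S}b_ib_j\Pi_{ij},\qquad
\nu_{ij}=\frac1D\sum_{\mathcal S}|b_ib_j|\,\Pi_{ij}.$$

**Lemma B.2 [Renewal Inequality].** *For all $i<j$,*

$$|r_{ij}|\le2\sum_{M\ge2}\ \sum_{i=g_1<h_1<\dots<g_M<h_M=j}\ \prod_{t=1}^M\nu_{g_th_t}\prod_{t=1}^{M-1}\Big(\frac{17}{16}\Big)^{g_{t+1}-h_t-1}.$$

*Proof.* Consider blocks $i=i_1<\dots<i_k=j$ and a word $c\in\{0,1\}^k$ with $c_1=c_2$ and $c_{k-1}=c_k$. Assign to this choice the weight

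$$(-1)^{c_1+c_k}\,\delta_0^{\mathsf T}Y_{i_k}^{c_k}\cdots Y_{i_1}^{c_1}\delta_0 .$$

We have $(-1)^cT_u^c\delta_0=\delta_u$. For fixed blocks, (8) therefore shows that the sum over words is proportional to the number of loops with $u_t\in B_{i_t}$ for all $t$. That number is zero.

The two constant words together contribute $D^{-2}\sum_{\mathcal S}b_{i_1}\cdots b_{i_k}$. Summing over all choices of intermediate blocks gives $r_{ij}/D$. The nonconstant words thus have total weight $-r_{ij}/D$.

Split a nonconstant word into maximal runs of equal letters. Call a run *long* if it has at least two letters, and a *singleton* otherwise. The first and last runs are long and distinct, so there are $M\ge2$ long runs. Group the terms according to:

- the initial letter $c_1$;
- the first and last blocks $g_t<h_t$ of each long run;
- the blocks occupied by singletons.

These data determine the letter of every run, and hence the sign. Within a group, the interior blocks of each long run form an arbitrary subset of the blocks between its endpoints. Summing over this subset replaces a long run with letter $c$ and endpoints $g<h$ by

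$$\sum_{\sigma\in\mathcal S_c}(b_gb_h\Pi_{gh})(\sigma)\,e_\sigma e_\sigma^{\mathsf T}.$$

The absolute values of these coefficients sum to at most $D\nu_{gh}$.

Each of the two ends contributes a factor $|e_\sigma^{\mathsf T}\delta_0|=1/D$. Each of the $M-1$ gaps between long runs contributes a matrix element covered by Lemma B.1. A group with $s$ singletons in total therefore has absolute weight at most

$$D^{-2}\cdot D^{-(M-1)}16^{-s}\prod_{t=1}^M(D\nu_{g_th_t})
=D^{-1}16^{-s}\prod_{t=1}^M\nu_{g_th_t}.$$

Summing over the singleton blocks gives a factor $1+1/16$ for each block in a gap. Summing over $c_1$ gives the factor $2$. ∎

**Lemma B.3 [Removing Absolute Values].** *For all $i<j$,*

$$\nu_{ij}\le\beta(j-i+3)+\frac12\sum_{i<g<h<j}|r_{gh}|.$$

*Proof.* For $y>0$, let $\varphi(y)=y-1-\ln y\ge0$. Since $y\ge2\ln y$, we have $y\le2\varphi(y)+2$. Together with $|b_ib_j|\le1/4$, this gives

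$$|b_ib_j|\,\Pi_{ij}\le\tfrac12\varphi(\Pi_{ij})+2|b_ib_j|. \tag{11}$$

Expanding the product by its first and last selected factors gives

$$\Pi_{ij}=1+\sum_{i<l<j}b_l+\sum_{i<g<h<j}b_gb_h\Pi_{gh}. \tag{12}$$

Also, $-\ln(1+b)\le-b+b^2$ for $|b|\le1/2$. Using (10), we obtain

$$\frac1D\sum_{\mathcal S}\varphi(\Pi_{ij})\le\sum_{i<g<h<j}r_{gh}+2\beta(j-i-1).$$

Cauchy–Schwarz and (10) give $D^{-1}\sum_{\mathcal S}|b_ib_j|\le2\beta$. Summing (11) over $\mathcal S$ and dividing by $D$ completes the proof. ∎

### B.3 Parameter Limit

**Theorem B.4 [Length of Loop-Free Sequences].** *Every loop-free sequence in $\mathbb F_2^{2n}\setminus\{0\}$ has length less than $6144\,n2^n$.*

*Proof.* Continue with the sequence assumed above. For $1\le k<K$, let $r(k)$ and $\nu(k)$ be the maxima of $|r_{ij}|$ and $\nu_{ij}$ over $j-i=k$. Put $z=3/4$ and

$$\mathsf R_k=\sum_{a=1}^kr(a)z^a,\qquad\mathsf N_k=\sum_{a=1}^k\nu(a)z^a,\qquad\mathsf N_0=0.$$

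In Lemma B.2, the run lengths $h_t-g_t$ and gap lengths $g_{t+1}-h_t$ add up to $j-i$. Each run length is smaller than $j-i$. Since $\sum_{a\ge1}z^a(17/16)^{a-1}=48/13<4$, it follows that

$$\mathsf R_k\le2\sum_{M\ge2}4^{M-1}\mathsf N_{k-1}^M. \tag{13}$$

Lemma B.3 gives

$$\nu(k)\le\beta(k+3)+\frac12\sum_{a=1}^{k-2}(k-1-a)\,r(a).$$

Using $\sum_{a\ge1}(a+3)z^a=21$ and $\sum_{a\ge2}(a-1)z^a=9$, we get

$$\mathsf N_k\le21\beta+\tfrac92\mathsf R_k. \tag{14}$$

If $\mathsf N_{k-1}\le1/100$, then (13) gives $\mathsf R_k\le1/1200$. Equation (14) then gives $\mathsf N_k\le21/4096+3/800<1/100$. By induction, $\mathsf R_{K-1}\le1/1200$.

Now sum $\prod_{l=1}^K(1+b_l)$ over $\mathcal S$. Every term is positive, and the term $\sigma=\chi_0$ equals $(3/2)^K$. Expand as in (12), and use (10), $|\mathcal S|=2D^2$, and $az^a\le2$ for $a\ge1$. This yields

$$\Big(\frac32\Big)^K\le2D^2+D\sum_{k=1}^{K-1}(K-k)\,r(k)\le2D^2+\frac D{600}\Big(\frac43\Big)^K.$$

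Recall that $K=6n$. Since $(3/2)^6>11$ and $(9/8)^6>2$, dividing by $(3/2)^K$ gives

$$1\le2(4/11)^n+1/600<1,$$

a contradiction. ∎

**Proof of Theorem 4.1.** If there is a loop, Lemma A.1 gives a point with $H_j=\pm H_k$. At that point some $t\ne0$ satisfies $\sum_lt_lH_l=0$. By (2), $\mathcal Ft=0$ for every input and channel. This proves part 1.

For a maximally entangled input, $\langle A\rangle=D^{-1}\operatorname{Tr}A$. The $H_j$ are traceless, so Lemma A.1 and (3) prove part 2.

Thus $d_{\max}(n)$ is the greatest length of a loop-free sequence. Lemma A.2 and Theorem B.4 prove part 3. ∎

## Appendix C

### C.1 Proof of the Random Threshold

By Theorem 4.1, it suffices to locate the appearance of a loop. Only $O(n)$ labels are used below. We may therefore draw them uniformly from all of $\mathbb V$, which changes probabilities by $O(n4^{-n})$.

A *walk* starts at one label and reads later labels in order. It may always skip a label. It may also add the label to its current value if the two anticommute. A loop occurs exactly when the next label equals the current value of some walk.

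**Below the threshold.** Each new label multiplies the expected number of walks by at most $3/2$. Hence

$$\Pr[\text{loop}]\le4^{-n}\sum_{j<k\le d}(3/2)^{k-j-1}\le4\,(3/2)^{d-d_*}.$$

**Above the threshold.** Put $t_*=\lceil d_*\rceil$ and $s=\min\{n,\lfloor(d-t_*)/2\rfloor\}$, so that $s\to\infty$. With probability $1-o(1)$, the first $s$ labels are distinct and nonzero. Condition on any such choice.

Let $w_t(v)$ count the walks that start at one of these $s$ labels, add labels only from positions $s+1,\dots,s+t$, and end at $v$. Then $w_t(0)=0$. If $u$ is the next label,

$$w_{t+1}(v)=w_t(v)+\mathbf 1[\langle v,u\rangle=1]\,w_t(v+u).$$

Set $\Sigma_t=\sum_vw_t(v)$ and $\Gamma_t=\sum_vw_t(v)^2$. For distinct nonzero $v$, the bits $\langle v,u\rangle$ are uniform and pairwise independent. Conditionally on the past, we therefore have

$$\mathbb E\,\Sigma_{t+1}=\tfrac32\Sigma_t,\qquad
\operatorname{Var}\Sigma_{t+1}=\tfrac14\Gamma_t,\qquad
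\mathbb E\,\Gamma_{t+1}\le\tfrac32\Gamma_t+2\cdot4^{-n}\Sigma_t^2.$$

Let $\mu_t=s(3/2)^t$, $y_t=\operatorname{Var}(\Sigma_t)/\mu_t^2$ and $g_t=\mathbb E\,\Gamma_t/\mu_t^2$. Then $y_0=0$, $g_0=1/s$, and

$$y_{t+1}=y_t+\tfrac19g_t,\qquad g_{t+1}\le\tfrac23g_t+\tfrac89(1+y_t)4^{-n}.$$

For large $n$, induction over $t\le t_*$ gives

$$g_t\le\frac{(2/3)^t}s+6\cdot4^{-n},\qquad y_t\le\frac1{3s}+t4^{-n}\le1.$$

In particular, $g_{t_*}\le7\cdot4^{-n}$ and $y_{t_*}=o(1)$. By the Chebyshev and Markov inequalities, with probability $1-o(1)$,

$$\Sigma_{t_*}\ge\mu_{t_*}/2,\qquad\Gamma_{t_*}\le\sqrt s\,4^{-n}\mu_{t_*}^2.$$

Cauchy–Schwarz then shows that $w_{t_*}$ is supported on at least $4^n/(4\sqrt s)$ labels. The next $s$ labels all miss this support with probability at most $e^{-\sqrt s/4}=o(1)$. Any hit closes a loop. ∎

### C.2 Proof for Generic Fixed Gates

Move the fixed gates to the end. The resulting generators $G_1,\dots,G_d$ are independent and uniform on the manifold $\mathcal G$ of traceless Hermitian involutions. This is a Grassmannian of real dimension $D^2/2$. Each $H_j$ lies in $\mathcal G$, and by (3) the QFIM is the Gram matrix $D^{-1}\operatorname{Tr}(H_jH_k)$.

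In a linearly dependent tuple $(H_1,\dots,H_d)$, one member is a real combination of the others. Such tuples form a semialgebraic set of dimension at most $(d-1)D^2/2+d-1$. The generators can be recovered from the tuple and the angles by

$$G_j=U_{<j}H_jU_{<j}^\dagger,\qquad
U_{<j}=e^{-i\theta_1H_1/2}\cdots e^{-i\theta_{j-1}H_{j-1}/2}.$$

This map is polynomial in the $H_j$ and in the $d$ circle-valued variables $(\cos\frac{\theta_j}2,\sin\frac{\theta_j}2)$. The generator tuples that admit a singular point therefore form a set of dimension at most

$$(d-1)D^2/2+2d-1.$$

For $d\le D^2/4$, this is less than $\dim\mathcal G^d=dD^2/2$, so the set has measure zero. Outside it, continuity and compactness give $m>0$. ∎
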